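# No-Regret Bayesian Optimization with Hyperparameters Fitted by Marginal Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** In practice, Bayesian optimization (BO) refits its kernel by marginal likelihood as data arrive. This fit can be misled, so existing guarantees for a fixed objective override it with a schedule or restrict it to a safe range. They also require the objective to lie in the kernel's function space. We prove that, for the Gaussian kernel, the likelihood can be trusted once a polylogarithmic number of queries are drawn at random. If $n(t)$ of the first $t$ queries are uniform on $[0,1]^d$, with $n(t)=o(t)$ and $n(t)/(\log t)^{d+1}\to\infty$, then GP-UCB, expected improvement and Thompson sampling are no-regret on every Hölder continuous objective. The hyperparameters may be chosen by maximum likelihood, by maximum a posteriori estimation, or by posterior sampling. The guarantee survives any vanishing fraction of externally chosen queries, and in this form the threshold is exact: with $O((\log t)^{d+1})$ random queries, all these methods can have linear regret on a $C^\infty$ objective. The fit is also essential, since with a fixed lengthscale even $t^{1/3}$ random queries do not suffice.

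## 1 Introduction

Bayesian optimization searches for the maximum of an expensive function by fitting a Gaussian process (GP) to past evaluations and maximizing an acquisition function. Its behavior depends on the lengthscale and the variance of the kernel. Most implementations learn both from the marginal likelihood. This creates a feedback loop, because the fitted model selects the data on which it is fitted next.

Berkenkamp, Schoellig and Krause (2019) showed empirically how the loop fails. The objective looks smooth where it has been sampled, the fitted lengthscale becomes long, and a peak elsewhere is never examined. Their algorithm, A-GP-UCB, forces the lengthscale to zero whatever the likelihood says. It is no-regret when the objective lies in the reproducing kernel Hilbert space (RKHS) of some lengthscale. For the Gaussian kernel, such objectives are entire functions.

This leaves two questions open. Can the likelihood itself decide when the model must become more complex? And does BO converge when no value of the hyperparameters is correct? We answer both for the Gaussian kernel.

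**Related work.** Srinivas et al. (2012) and Chowdhury and Gopalan (2017) bound the regret when the kernel is known. For unknown hyperparameters, Wang and de Freitas (2014) assume known bounds on the lengthscales, and Ziomek et al. (2024) balance several lengthscales against each other. Both require an RKHS objective. Bogunovic and Krause (2021) and Maran and Szepesvári (2026) allow an objective at distance $\varepsilon$ from an RKHS ball, at the cost of a regret term of order at least $\varepsilon T$.

For noise-free expected improvement, Bull (2011) shows that maximum likelihood can prevent convergence. Yarotsky (2013) shows that a fixed Gaussian kernel can fail on a $C^\infty$ objective. Interleaving random queries is an old safeguard (Bull, 2011; Hutter et al., 2011), and Ha et al. (2024) combine it with a modified estimator in order to recover the true hyperparameters.

The closest result is by Wang (2026), who proves that GP-UCB with maximum likelihood is no-regret when the objective is drawn from a Matérn GP with parameters in a known compact set. Two of our tools have counterparts there: a Hellinger martingale for the prediction errors, and a lower bound on the acquisition by a weighted average of observations. That analysis compares the fitted model with the true one. Here the objective is fixed and there is no true model.

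In regression with independent inputs, a learned Gaussian lengthscale adapts to Hölder functions (van der Vaart and van Zanten, 2009). Bandit algorithms designed for Hölder classes attain better exponents than ours (Kleinberg, 2004; Hadiji, 2019), although no algorithm is minimax for all smoothness levels at once (Locatelli and Carpentier, 2018; Liu and Singh, 2023). Our subject is the GP and likelihood pipeline used in practice.

**Our contribution.** To our knowledge, we give the first no-regret guarantee for likelihood-based BO that holds for every Hölder objective. Specifically, we:

- prove that $\omega((\log t)^{d+1})$ random queries suffice for three standard acquisition rules and three standard estimators, with no lengthscale schedule and no norm bound (Theorem 1);
- show that a GP-UCB instance of the same algorithm has regret $T^{1/2+o(1)}$ on the union of the Gaussian RKHSs, the class covered by A-GP-UCB (Theorem 2);
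- prove that, when a few queries may come from outside the algorithm, neither the random queries nor the refitting can be dropped, and the threshold $(\log t)^{d+1}$ is exact (Theorem 3).

Sec. 2 states the problem and Sec. 3 collects background. Sec. 4 presents the algorithm and the results, and Sec. 5 concludes. All proofs are in the appendix.

## 2 Problem Statement

We maximize an unknown function $f$ over $\mathcal D=[0,1]^d$. In round $t$ we query $x_t$ and observe $y_t=f(x_t)+\epsilon_t$. Given the past and $x_t$, the noise $\epsilon_t$ is $\sigma$-sub-Gaussian.

**Regret.** Let $x^*$ be a maximizer, $f^*=f(x^*)$, and $R_T=\sum_{t\le T}(f^*-f(x_t))$. An algorithm is *no-regret* on $f$ if $R_T/T\to0$ almost surely.

**Regularity assumptions.** We assume only that
$$|f(x)-f(x')|\le L\|x-x'\|^\alpha\qquad\text{for some }L\ge1,\ \alpha\in(0,1].$$
The algorithm knows neither $L$, nor $\alpha$, nor a bound on $f$.

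**Side queries.** A BO data set often contains evaluations that the algorithm did not choose, such as warm starts or a user's own trials. We call these *side queries* and write $s(t)$ for their number in the first $t$ rounds. They may depend on the past in any way, and their observations are genuine. The usual setting is $s\equiv0$.

## 3 Background

### 3.1 Gaussian processes (GP)

The hyperparameters $\xi=(a,\theta)$ define the Gaussian kernel $k_\xi(x,x')=a\exp(-\|x-x'\|^2/2\theta^2)$. The model has mean zero and a fixed noise variance $\lambda>0$ with $\lambda\ge\sigma^2$. Let $K_t=[k_\xi(x_i,x_j)]_{i,j\le t}$ and $\mathbf k_t(x)=[k_\xi(x_i,x)]_{i\le t}$. The posterior mean and variance are
$$\mu_t(x)=\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf y_t,\qquad \sigma_t^2(x)=a-\mathbf k_t(x)^\top(K_t+\lambda I)^{-1}\mathbf k_t(x).$$
The variance satisfies $a\lambda/(\lambda+ta)\le\sigma_t^2(x)\le a$. We write $F$ for a posterior sample, $\mu_t^+=\max_{\mathcal D}\mu_t$, and $G_t(\xi)=\log\det(I+K_t/\lambda)$, which is twice the information gain.

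### 3.2 Learning RKHS functions with GPs

The RKHS $\mathcal H_\xi$ on $\mathbb R^d$ has norm $\|h\|_\xi^2=(2\pi)^{-d}\int|\hat h|^2/S_\xi$, where $S_\xi(\omega)=a(2\pi)^{d/2}\theta^de^{-\theta^2\|\omega\|^2/2}$. Two inequalities follow directly. For $\xi'=(a',\theta')$ with $\theta'\le\theta$ (Bull, 2011, Lemma 4),
$$\|h\|_{\xi'}^2\le (a/a')(\theta/\theta')^d\|h\|_\xi^2. \tag{1}$$
For $a\ge1$ and $u\in L^2(\mathbb R^d)$, with $\mathcal N_\theta$ the density of $N(0,\theta^2I)$,
$$\|u*\mathcal N_\theta\|_\xi^2\le\theta^{-d}\|u\|_{L^2}^2. \tag{2}$$

**Lemma 1** (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017). *Fix $\xi$. With probability at least $1-\delta$, for all $t$, all $x$ and all $h\in\mathcal H_\xi$,*
$$|\mu_t(x)-h(x)|\le\sigma_t(x)\Big(\|h\|_\xi+\sqrt{G_t(\xi)+2\log(1/\delta)}+\sqrt{\lambda^{-1}\textstyle\sum_{i\le t}(f-h)^2(x_i)}\Big).$$

The cited bounds treat $f=h$, on an event that does not depend on $h$. The last term follows from $\|(K_t+\lambda I)^{-1}\mathbf k_t(x)\|\le\sigma_t(x)/\sqrt\lambda$.

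### 3.3 Bayesian Optimization (BO)

We consider three acquisition rules. Each takes $x_{t+1}$ to be a maximizer over $\mathcal D$ of the stated function.

- **GP-UCB:** $\mu_t+\beta_t^{1/2}\sigma_t$, for deterministic $\beta_t=t^{o(1)}$ with $\beta_t/\log\log t\to\infty$.
- **Expected improvement (EI):** $\mathrm{EI}_t(x)=\mathbb E(F(x)-\mu_t^+)_+$.
- **Thompson sampling (TS):** a fresh posterior sample $F$, with no variance inflation.

**Online hyperparameter estimation.** Up to an additive constant, $-2$ times the log marginal likelihood is $\Lambda_t(\xi)=G_t(\xi)+\mathbf y_t^\top(K_t+\lambda I)^{-1}\mathbf y_t$. We use two standard representations. The variational one is
$$\Lambda_t(\xi)=G_t(\xi)+\min_hJ_\xi(h),\qquad J_\xi(h)=\lambda^{-1}\sum_{i\le t}(y_i-h(x_i))^2+\|h\|_\xi^2, \tag{3}$$
where the minimum is attained at $\mu_t$. For the sequential one, let $e_i=f(x_i)-\mu_{i-1}(x_i)$ and $v_i=\sigma_{i-1}^2(x_i)/\lambda$, both computed under $\xi$. Then $G_t=\sum_{i\le t}\log(1+v_i)$ and
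$$\Lambda_t(\xi)=\sum_{i\le t}\Big[\log(1+v_i)+\frac{(e_i+\epsilon_i)^2}{\lambda(1+v_i)}\Big]. \tag{4}$$

## 4 The Likelihood-Based BO Algorithm

Fix any ratio $q>1$. We fit both hyperparameters on the logarithmic grid
$$\Xi_t=\big\{(a,\theta):\ a,\theta\text{ are integer powers of }q,\ \ 1/t\le\theta\le1,\ \ 1\le a\le(t/\theta)^{d+1}\big\}.$$
It has $O(\log^2t)$ elements, all with $a\le t^{2d+2}$. The longest lengthscale remains available forever, so nothing forces the model to become more complex.

A rule that selects $\xi_t=(a_t,\theta_t)\in\Xi_t$ is *likelihood-based* if there is a constant $C_{\rm sel}$ such that, for every $t\ge2$ and every data set, with probability at least $1-t^{-2}$,
$$\Lambda_t(\xi_t)\le\Lambda_t(\xi)+C_{\rm sel}\big(\theta^{-d}+\log^2a+\log t\big)\qquad\text{for all }\xi=(a,\theta)\in\Xi_t. \tag{5}$$

Maximum likelihood satisfies (5). So does maximum a posteriori estimation, for any prior on $\Xi_t$ whose negative log mass is $O(\theta^{-d}+\log^2a+\log t)$. Log-uniform and log-normal priors qualify. Sampling from the resulting posterior also satisfies (5), because the sampled point has posterior mass below $t^{-2}/|\Xi_t|$ with probability at most $t^{-2}$. In particular, fully Bayesian Thompson sampling is covered.

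> **Algorithm 1.** *Input:* an acquisition rule, a likelihood-based rule, and a fixed set of *random rounds* that contains round 1 and has $n(t)$ elements up to time $t$.
>
> Query a uniform point $x_1$. Then, for $t=1,2,\dots$:
> 1. Select $\xi_t$ and compute the posterior from all $t$ observations.
> 2. If $t+1$ is a random round, draw $x_{t+1}$ uniformly from $\mathcal D$.
> 3. Otherwise, use a side query if one is supplied, and the acquisition rule if not.
> 4. Observe $y_{t+1}$.

**Theoretical analysis.** Our main result is the following.

**Theorem 1.** *Suppose that $n(t)/(\log t)^{d+1}\to\infty$. Run Algorithm 1 with GP-UCB, EI or TS. For every $\alpha$-Hölder objective, almost surely,*
$$R_T\le O\bigg(n(T)+s(T)+\sum_{t\le T}\Big(\frac{(\log t)^{d+1}}{n(t)}\Big)^{\frac{\alpha}{2\alpha+2d}}\bigg)+T^{1-\frac{\alpha}{4\alpha+2d}+o(1)}.$$
*In particular, the algorithm is no-regret whenever $n(T)+s(T)=o(T)$.*

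The proof, in Appendix A, does not show that the fitted confidence intervals contain $f$. It rules out one event: that the model is confident that the maximum lies well below $f^*$. Consider a ball of radius $r$ on which $f$ is nearly optimal.

If $\theta_t$ is below about $r/\sqrt{\log t}$, the kernel separates $x^*$ from all data outside the ball. A certain average of $F$ with nonnegative weights then has an explicit posterior law, which depends essentially on local data only. This average has a sizable probability of being close to $f^*$ or above it.

If $\theta_t$ is longer, distant data can outweigh the observations in the ball. But suppose that $\mu_t^+$ is well below $f^*$. Then every query in the ball has a positive residual, up to noise. Adding a bump to $\mu_t$ improves the fit in proportion to the number of these queries. A richer kernel can represent both $\mu_t$ and the bump, at a likelihood cost of order $r^{-d}(\log t)^{d+1}$. Once there are enough random queries, the likelihood prefers that kernel, so $\theta_t$ could not have been selected. The misfit elsewhere may be polynomially large, but it cancels in this comparison.

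The cost of the richer kernel is given by the next bound.

**Proposition 1.** *For all $t\ge2$, all $\xi\in\Xi_t$ and all inputs,*
$$G_t(\xi)\le C\big(\log t+\sqrt{\log t}/\theta\big)^d\log t.$$
*Moreover, $G_t(1,1)=o((\log t)^{d+1})$ uniformly over the inputs.*

Bounds of this kind are known for a fixed kernel (Srinivas et al., 2012; Janz et al., 2026). Appendix B proves the dependence on $\xi$ that we need.

When the objective is smooth, the likelihood does not shorten the lengthscale much, and the regret is close to $\sqrt T$.

**Theorem 2.** *In the setting of Theorem 1, let $\lambda>\sigma^2$, and use GP-UCB with $\log\beta_t\cdot\log\log t/\log t\to\infty$. If $f$ is the restriction of a function in $\mathcal H_{(1,\theta)}$ for some $\theta>0$, then almost surely $\theta_t^{-d}=O((\log t)^{d+2})$ and*
$$R_T\le O(n(T)+s(T))+T^{1/2+o(1)}.$$

For example, take $n(t)=\lceil\sqrt t\rceil$, $s\equiv0$, and $\beta_t=\exp(\log t/\sqrt{\log\log t})$ for large $t$. This one algorithm has regret $T^{1/2+o(1)}$ on every Gaussian RKHS and $T^{1-\alpha/(4\alpha+4d)+o(1)}$ on every $\alpha$-Hölder function.

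### 4.1 Choosing the number of random queries $n(t)$

Theorem 1 has two ingredients, the random queries and the freedom to shorten the lengthscale. Both are needed.

**Theorem 3.** *Let the noise be i.i.d. $N(0,\sigma^2)$, and use GP-UCB, EI or TS. Suppose that either*

*(a) the selection rule is likelihood-based and $n(t)=O((\log t)^{d+1})$, or*

*(b) the selection rule is replaced by any rule with $\xi_t\in\Xi_t$ and $\theta_t\ge c_0/\sqrt{\log t}$ for some $c_0>0$ and all $t\ge2$, and $n(t)=O(t^{1/3})$.*

*Then for every $\delta>0$ there are an objective $f\in C^\infty(\mathcal D)$ and a deterministic sequence of side queries with $s(t)\le\sqrt t$ such that, with probability at least $1-\delta$,*
$$R_T\ge T-n(T)\qquad\text{for all }T.$$

Theorem 1 and part (a) locate the threshold exactly. With $o(t)$ side queries allowed, a sublinear $n(t)$ suffices if $n(t)/(\log t)^{d+1}$ tends to infinity, and fails if this ratio stays bounded.

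Part (b) shows that Theorem 1 is more than a statement about random search. With a fixed or truncated lengthscale, the random queries can land on the global peak polynomially often, and the acquisition rule still never goes there. The posterior extrapolates analytically from the side queries and treats the observations on the peak as outliers.

### 4.2 Practical Considerations and Discussion

**Bounds on the lengthscale.** Confining the lengthscale to a fixed interval may seem a safe choice. By Theorem 3(b), a fixed lower bound destroys the guarantee. A fixed upper bound does not.

**Growing confidence intervals.** Berkenkamp et al. (2019) conjectured that a growing $\beta_t$ is what frees GP-UCB from a poor maximum a posteriori lengthscale. Theorem 3(a) with $n\equiv1$ shows that no subpolynomial $\beta_t$ does so for all smooth objectives once side queries are present.

**Limitations.** Theorem 3 uses side queries. We do not know whether random queries are necessary when $s\equiv0$. The results are asymptotic and assume exact maximization of the acquisition function. They concern the isotropic Gaussian kernel, with the prior variance bounded below and the noise level bounded above by a known constant. We do not claim that the exponents in Theorem 1 are optimal.

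## 5 Conclusion and Future Work

The marginal likelihood can decide when a BO model must become more complex, even when no hyperparameters are correct. It needs slightly more than $(\log t)^{d+1}$ random queries, and in the presence of side queries it cannot manage with fewer. Natural next steps are the case $s\equiv0$ without random queries, Matérn kernels, and a separate lengthscale for each coordinate. In the last two cases the richer kernel can have polynomial likelihood cost, so our comparison no longer gives a polylogarithmic threshold.

## Appendix A. Proof of Main Theorem

Constants $c,C>0$ do not depend on $t$ and may change between lines. "Eventually" means almost surely for all large $t$. By the Borel–Cantelli lemma, events that fail with probability $O(t^{-2})$ hold eventually. This applies to (5). We write $\zeta$ for a standard normal variable.

For predictable $u_i$ and fixed $\tau>0$, Ville's inequality gives, with probability at least $1-\delta$,
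$$\sum_{i\le t}u_i\epsilon_i\le\frac{\tau\lambda}2\sum_{i\le t}u_i^2+\frac{\log(1/\delta)}\tau\qquad\text{for all }t. \tag{6}$$

### A.1 The likelihood controls the prediction errors

Let $\bar\Lambda_t(\xi)=\Lambda_t(\xi)-\lambda^{-1}\sum_{i\le t}\epsilon_i^2$. Part (i) below is a sequential form of the Hellinger argument of Barron and Cover (1991); see also Wang (2026).

**Lemma 2.** *Fix $\xi$ and $h\in\mathcal H_\xi$. Each of the following holds for all $t$ with probability at least $1-\delta$.*

*(i) $c\sum_{i\le t}\min\{1,e_i^2+v_i^2\}\le\bar\Lambda_t(\xi)+4\log(1/\delta)$, where $c$ depends only on $\lambda$ and $\sigma$. If $\lambda>\sigma^2$, then $v_i^2$ can be replaced by $v_i$.*

*(ii) $\bar\Lambda_t(\xi)\le G_t(\xi)+\|h\|_\xi^2+2\lambda^{-1}\sum_{i\le t}(f-h)^2(x_i)+2\log(1/\delta)$.*

*Proof.* (i) Rescale so that $\lambda=1$, and put $\kappa=\sigma^2\le1$. Drop the index $i$. By (4), the increment $D$ of $\bar\Lambda$ satisfies
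$$\exp(-D/4)=(1+v)^{-1/4}\exp\Big(A\epsilon^2+B\epsilon-\frac{e^2}{4(1+v)}\Big),\qquad A=\frac v{4(1+v)},\quad B=\frac{-e}{2(1+v)}.$$
Write $\exp(A\epsilon^2)=\mathbb E_\zeta\exp(\sqrt{2A}\,\zeta\epsilon)$. Sub-Gaussianity then gives
$$\mathbb E\exp(A\epsilon^2+B\epsilon)\le(1-2A\kappa)^{-1/2}\exp\Big(\frac{\kappa B^2}{2(1-2A\kappa)}\Big).$$
The exponent on the right increases with $\kappa$, so we may set $\kappa=1$ there. Hence $\mathbb E\exp(-D/4)\le\exp(-H)$ with
$$H=\frac{e^2}{4(2+v)}+\frac14\log\Big(1+(1-\kappa)v+\frac{\kappa^2v^2}{4(1+v)}\Big).$$
Thus $\exp(\sum_{i\le t}H_i-\bar\Lambda_t/4)$ is a supermartingale, and Ville's inequality applies. Finally, $H\ge c\min\{1,e^2+v^2\}$, and $H\ge c\min\{1,e^2+v\}$ if $\kappa<1$.

(ii) Insert $h$ in (3). Bound the cross term by (6) with $u_i=(f-h)(x_i)$ and $\tau=1/\lambda$. ∎

Let $\tilde e_t$ and $\tilde v_t$ denote $e_{t+1}$ and $v_{t+1}$ computed under the selected $\xi_t$.

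**Lemma 3.** *Let $\rho(t)\ge\log t$ be nondecreasing, with $\bar\Lambda_t(\xi_t)\le\rho(t)$ eventually. Then almost surely*
$$\sum_{t<T}\min\{1,\tilde e_t^2+\tilde v_t^2\}=O(\rho(T)\log^2T).$$
*If $\lambda>\sigma^2$, then $\tilde v_t^2$ can be replaced by $\tilde v_t$. For $\alpha$-Hölder $f$, one can take $\rho(t)=Ct^{d/(2\alpha+d)}(\log t)^{d+1}$.*

*Proof.* Eventually, Lemma 2(i) holds with $\delta=t^{-3}$ for all $\xi\in\Xi_t$. Discard the finitely many rounds before this and the bound on $\bar\Lambda_t(\xi_t)$ hold. Fix $\xi$, and let $t<T$ be the last time it is selected. The earlier rounds in which it is selected contribute $O(\rho(t))$, by Lemma 2(i) at time $t$. The last one contributes at most 1. Now sum over the $O(\log^2T)$ values of $\xi$.

For the final claim, extend $f$ to a compactly supported $\alpha$-Hölder function on $\mathbb R^d$. Take $\xi=(1,\theta)\in\Xi_t$ with $\theta\asymp t^{-1/(2\alpha+d)}$, and $h=f*\mathcal N_\theta$. Then $|f-h|\le C\theta^\alpha$, and $\|h\|_\xi^2\le C\theta^{-d}$ by (2). Combine (5), Lemma 2(ii) with $\delta=t^{-2}$, and Proposition 1. ∎

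### A.2 The fitted model is not confidently pessimistic

For a large constant $M\ge1$, define
$$r_t=\big(M(\log t)^{d+1}/n(t)\big)^{1/(2\alpha+2d)},\qquad\Delta_t=Lr_t^\alpha.$$
Then $r_t\to0$, and $r_t\ge t^{-1/2}$ for large $t$. On $\mathcal D\cap B(x^*,r_t)$ we have $f\ge f^*-\Delta_t$.

**Lemma 4.** *There are $M$ and $z_t=C\sqrt{\log\log t}$ such that the following holds eventually. There is a probability measure $\pi$ on $\mathcal D$ for which, under the posterior given by $\xi_t$,*
$$f^*-4\Delta_t\le\mathbb E\!\int\! F\,d\pi+z_t\,\mathrm{sd}\Big(\int\! F\,d\pi\Big). \tag{7}$$

*Proof.* Write $r=r_t$, $\Delta=\Delta_t$ and $\xi_t=\xi=(a,\theta)$. Let $\vartheta$ be the largest power of $q$ not exceeding $r/(C_1\sqrt{\log t})$. Choose $C_1=C_1(d)$ so that, for large $t$,
$$\int_{\|u\|>r/4}\mathcal N_\vartheta(u)\,du\le\frac1t,\qquad t^{2d+2}\exp\Big(-\frac{r^2}{8\vartheta^2}\Big)\le\frac1t. \tag{8}$$
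For large $t$ we have $1/t\le\vartheta\le1$ and $r,\Delta\le1$.

*Case 1: $\theta<2\vartheta$.* Put $w=\mathbf k_t(x^*)/\lambda$, whose entries are nonnegative, and
$$\Phi=F(x^*)+\sum_{i\le t}w_iF(x_i).$$
Under the prior, the covariance of $\Phi$ with $\mathbf y_t$ is $(K_t+\lambda I)w$, and its variance is $a+2\lambda\|w\|^2+w^\top K_tw$. Its posterior law is therefore exactly
$$\Phi\sim N\big(w^\top\mathbf y_t,\ a+\lambda\|w\|^2\big). \tag{9}$$
Let $W=1+\sum_iw_i$ and $\pi=(\delta_{x^*}+\sum_iw_i\delta_{x_i})/W$, so that $\int F\,d\pi=\Phi/W$. By (8), the inputs outside $B(x^*,r)$ have total weight $\sum w_i\le1/\lambda$. Hence
$$W(f^*-\Delta)-w^\top\mathbf y_t\le(1+2/\lambda)\|f\|_\infty-\sum_{i\le t}w_i\epsilon_i. \tag{10}$$

For each fixed $(a,\theta)=(q^j,q^{-k})$, the weights are predictable. For each integer $l\ge0$, apply (6) to $u_i=-w_i$ with
$$\delta=\delta_0\big((j+1)(k+1)(l+1)\big)^{-2},\qquad\tau=\sqrt{\log(1/\delta)/(\lambda2^l)}.$$
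With probability at least $1-5\delta_0$, for all $j,k,l,t$ such that $2^l\le1+\|w\|^2<2^{l+1}$,
$$-\sum_{i\le t}w_i\epsilon_i\le2\sqrt{\lambda(1+\|w\|^2)\log(1/\delta)}.$$
On $\Xi_t$ we have $j,k,l=O(\log t)$, so $\log(1/\delta)\le7\log\log t$ for large $t$. Since $\delta_0$ is arbitrary and $a\ge1$, the right side of (10) is eventually at most $z_t\sqrt{a+\lambda\|w\|^2}$. Dividing by $W$ and using (9) gives (7).

*Case 2: $\theta\ge2\vartheta$.* We show that $\mu_t^+\ge f^*-4\Delta$. Then (7) holds with $\pi$ the point mass at a maximizer of $\mu_t$. Suppose instead that $\mu_t<f^*-4\Delta$ on $\mathcal D$.

Let $\xi'=(a(\theta/\vartheta)^{d+1},\vartheta)$. It belongs to $\Xi_t$, and (1) gives $\|\mu_t\|_{\xi'}^2\le\frac12\|\mu_t\|_\xi^2$. Define the deterministic bump $\varphi=\mathbf 1_{B(x^*,r/2)}*\mathcal N_\vartheta$, which takes values in $[0,1]$. By (2), $\|\varphi\|_{\xi'}^2\le\vartheta^{-d}$. By (8), $\varphi\ge1/2$ on $B(x^*,r/4)$ and $\varphi\le1/t$ outside $B(x^*,r)$.

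Put $N=\sum_{i\le t}\varphi(x_i)$. Since $n(t)r^d\ge(\log t)^{d+1}$, a Chernoff bound for the random queries gives $N\ge c\,n(t)r^d$ eventually. Inequality (6) with $\tau=2\Delta/\lambda$ and $\delta=t^{-2}$ gives, eventually,
$$-\sum_{i\le t}\varphi(x_i)\epsilon_i\le\Delta N+\lambda\log t/\Delta.$$
Using $\varphi\ge0$ and the assumed upper bound on $\mu_t$, we obtain
$$\sum_{i\le t}\varphi(x_i)(y_i-\mu_t(x_i))\ge2\Delta N-2\|f\|_\infty-\lambda\log t/\Delta.$$
Also $\|\mu_t+\Delta\varphi\|_{\xi'}^2\le\|\mu_t\|_\xi^2+2\vartheta^{-d}$ and $\sum_i\varphi(x_i)^2\le N$. Expanding the squares in (3) yields
$$J_{\xi'}(\mu_t+\Delta\varphi)\le J_\xi(\mu_t)-3\Delta^2N/\lambda+C\log t+2\vartheta^{-d}.$$
Now compare $\xi$ with $\xi'$ in (5). Since $G_t(\xi)\ge0$, Proposition 1 gives
$$3\Delta^2N/\lambda\le G_t(\xi')+C(\vartheta^{-d}+\log^2t)\le Cr^{-d}(\log t)^{d+1}.$$
On the other hand,
$$\Delta^2N\ge c\,n(t)r^{2\alpha+d}=cMr^{-d}(\log t)^{d+1}.$$
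The constants $c$ and $C$ do not depend on $M$, so this is a contradiction for large $M$. ∎

### A.3 The acquisition rules

Let $\mathbb E_t$ condition on the past and on $\xi_t$. Put $p_t=\mathbb P(\zeta\ge z_t)\ge(\log t)^{-C}$. Let $b_t=\beta_t^{1/2}$ for GP-UCB, and $b_t=C\sqrt{\log t}$ for EI and TS, with $C$ large and depending only on $d$ and $\lambda$.

**Lemma 5.** *Let $t$ be large and let $x_{t+1}$ be chosen by the acquisition rule.*

*(i) With conditional probability at least $1-t^{-2}$, we have $\mu_t^+-\mu_t(x_{t+1})\le2b_t\max_{\mathcal D}\sigma_t$.*

*(ii) If (7) holds and $f_-=f^*-4\Delta_t$, then*
$$\mathbb E_t\min\{1,(f_--\mu_t(x_{t+1}))_+\}\le\frac{5b_t}{p_t}\,\mathbb E_t\min\{1,\sigma_t(x_{t+1})\}+t^{-2}.$$

*Proof.* Minkowski's inequality gives $\mathrm{sd}(\int F\,d\pi)\le\int\sigma_t\,d\pi$, and $z_t\le b_t$ for large $t$. So (7) implies that the compact set $\mathcal U=\{\mu_t+b_t\sigma_t\ge f_-\}$ is nonempty. It also implies $\mathbb P(\int F\,d\pi\ge f_-)\ge p_t$.

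*GP-UCB.* Part (i) is immediate. Part (ii) holds because $x_{t+1}\in\mathcal U$.

*EI.* Let $\phi$ be the standard normal density and $u=(\mu_t^+-\mu_t(x_{t+1}))/\sigma_t(x_{t+1})\ge0$. Then $\mathrm{EI}_t(x_{t+1})\le\sigma_t(x_{t+1})\phi(u)$. At a maximizer $\hat x$ of $\mu_t$ we have $\mathrm{EI}_t(\hat x)=\sigma_t(\hat x)\phi(0)$. The variance bounds in Sec. 3.1 therefore give $u^2\le\log(1+ta/\lambda)\le b_t^2$, which proves (i). By Jensen's inequality,
$$\sigma_t(x_{t+1})\ge\mathrm{EI}_t(x_{t+1})\ge\int\mathrm{EI}_t\,d\pi\ge\mathbb E\Big(\int F\,d\pi-\mu_t^+\Big)_+\ge p_t(f_--\mu_t^+).$$
Thus $f_--\mu_t(x_{t+1})\le(b_t+1/p_t)\sigma_t(x_{t+1})$, which proves (ii).

*TS.* Let $\mathcal E$ be the event that $|F-\mu_t|\le b_t\sigma_t$ on all of $\mathcal D$. It has probability at least $1-t^{-2}$. To see this, note that $\mathrm{sd}(F(x)-F(x'))\le\sqrt a\,\|x-x'\|/\theta\le t^{d+2}\|x-x'\|$. On a grid of mesh $t^{-d-4}$, a union bound gives $|F-\mu_t|\le C\sqrt{\log t}\,\sigma_t$. Within each cell, $\sigma_t$ varies by at most $1/t$. So does $F-\mu_t$, with the required probability, by the inequalities of Dudley and Borell. These variations are negligible because $\sigma_t^2\ge\lambda/(\lambda+t)$.

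Part (i) holds on $\mathcal E$. For (ii) we follow Agrawal and Goyal (2013). Let $x'$ minimize $\sigma_t$ over $\mathcal U$. On $\mathcal E$, the inequality $F(x_{t+1})\ge F(x')$ gives
$$f_--\mu_t(x_{t+1})\le b_t\sigma_t(x_{t+1})+2b_t\sigma_t(x').$$
The event $\mathcal E\cap\{\max F\ge f_-\}$ has probability at least $p_t/2$, and on it $x_{t+1}\in\mathcal U$. Hence $\min\{1,\sigma_t(x')\}\le(2/p_t)\,\mathbb E_t\min\{1,\sigma_t(x_{t+1})\}$, and (ii) follows. ∎

**Proof of Theorem 1.** Random and side queries contribute $O(n(T)+s(T))$. In an acquisition round, the regret is at most $2\|f\|_\infty$, so
$$f^*-f(x_{t+1})\le4\Delta_t+C\min\{1,(f_--\mu_t(x_{t+1}))_+\}+C\min\{1,|\tilde e_t|\}.$$
Sum over the acquisition rounds. Apply Lemmas 4 and 5(ii), and use the Azuma–Hoeffding inequality to pass to and from conditional expectations. Since $b_t/p_t=t^{o(1)}$, the last two terms sum to at most
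$$T^{o(1)}\Big(\sqrt T+\sum_{t<T}\min\{1,\tilde e_t^2+\tilde v_t^2\}^{1/4}\Big).$$
By Hölder's inequality and Lemma 3, this is at most $T^{3/4+o(1)}\rho(T)^{1/4}=T^{1-\alpha/(4\alpha+2d)+o(1)}$. The terms $4\Delta_t$ give the sum in the theorem. ∎

## Appendix B. Bound on the Information Capacity

The next lemma is a tensor-product form of the interpolation bound used by Yarotsky (2013).

**Lemma 6.** *Let $\mathcal Z$ be a tensor grid with $m$ nodes per axis and spacing $\ell/m$. Suppose that each node is within $2\ell$ of $x$ in every coordinate. With $C_0=d(4e)^d$, there are weights $w_z$ such that $\sum_z|w_z|\le C_0^m$ and, for every $\xi$,*
$$\Big\|k_\xi(\cdot,x)-\sum_{z\in\mathcal Z}w_zk_\xi(\cdot,z)\Big\|_\xi\le\sqrt a\,\Big(\frac{C_0\ell}{\theta\sqrt m}\Big)^m.$$

*Proof.* Use tensor-product Lagrange weights. On one axis, their absolute values sum to at most
$$\sum_{j=0}^{m-1}\frac{(2m)^{m-1}}{j!\,(m-1-j)!}=\frac{(4m)^{m-1}}{(m-1)!}\le(4e)^m.$$
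By the Hermite–Genocchi formula, they interpolate $u\mapsto e^{i\omega u}$ with error at most $(2\ell|\omega|)^m/m!$. Replacing one coordinate at a time, the error for $e^{i\omega^\top x}$ is at most
$$(4e)^{m(d-1)}\sum_{j\le d}(2\ell|\omega_j|)^m/m!.$$
The RKHS norm in the lemma equals $\sqrt a$ times the $L^2$ norm of the error under $\omega\sim N(0,\theta^{-2}I)$. Conclude with $\mathbb E\zeta^{2m}\le m^m$ and $m!\ge(m/e)^m$. ∎

**Proof of Proposition 1.** For $\ell\le1$, a grid of spacing $\ell/m$ with $R\le(3m/\ell)^d$ nodes covers $\mathcal D$. Suppose that the error in Lemma 6 is at most $t^{-1/2}$. Then every $k_\xi(\cdot,x_i)$ is within $t^{-1/2}$ of one $R$-dimensional subspace. The eigenvalues of $K_t$ beyond the $R$ largest therefore sum to at most 1, and
$$G_t(\xi)\le R\log(1+ta/\lambda)+1/\lambda.$$
For the first claim, take $m=\lceil\log t\rceil$ and $\ell=\min\{1,e^{-d-2}\theta\sqrt m/C_0\}$, and recall that $a\le t^{2d+2}$. For $\xi=(1,1)$, take $\ell=1$ and $m=\lceil2\log t/\log\log t\rceil$, which satisfies $(C_0^2/m)^m\le1/t$ for large $t$. ∎

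## Appendix C. Proof of Theorem 2

By (1), we may assume that $f\in\mathcal H_{\xi^*}$, where $\xi^*=(1,\theta^*)\in\Xi_t$ for large $t$. Lemma 2(ii) with $h=f$, Proposition 1 and (5) give $\bar\Lambda_t(\xi_t)\le C(\log t)^{d+1}$ eventually. By Lemma 2(i), with $v_i$ computed under $\xi_t$, eventually
$$\sum_{i\le t}\min\{1,v_i\}\le C(\log t)^{d+1},\qquad G_t(\xi_t)\le C_2(\log t)^{d+2}. \tag{11}$$
The second bound follows from the first because $v_i\le t^{2d+2}/\lambda$.

*The lengthscale.* Fix $\xi\in\Xi_t$. Since $S_\xi^2\le S_\xi(0)S_\xi$,
$$\int_{\mathbb R^d}(a-\sigma_i^2(x))\,dx\le S_\xi(0)\operatorname{tr}\big((K_i+\lambda I)^{-1}K_i\big)\le a(2\pi)^{d/2}\theta^dG_i(\xi).$$
Let $g_\xi=\theta^{-d}/(4(2\pi)^{d/2})$. While $G_i(\xi)\le g_\xi$, Markov's inequality shows that $\sigma_i^2\ge a/2$ on at least half of $\mathcal D$. So in each random round $i$, with conditional probability at least $1/2$, either $v_i\ge1/(2\lambda)$ or $G_{i-1}(\xi)>g_\xi$.

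By the Azuma–Hoeffding inequality, this happens in at least $n(t)/4$ rounds, except with probability $e^{-n(t)/8}$. It therefore does so eventually for all $\xi\in\Xi_t$. If $g_{\xi_t}\ge C_2(\log t)^{d+2}$, the second alternative never occurs for $\xi_t$, by (11). Then $\sum_{i\le t}\min\{1,v_i\}\ge c\,n(t)$, which contradicts (11). Hence $\theta_t^{-d}=O((\log t)^{d+2})$.

*Approximation of $f$.* By Fourier inversion and the Cauchy–Schwarz inequality, $f$ extends to $\mathbb C^d$ with $|f(z)|\le\|f\|_{\xi^*}\exp(\|\mathrm{Im}\,z\|^2/\theta^{*2})$. Apply Cauchy's estimates to $f(z)\exp(z^\top z/2)$, with radii $\sqrt{\gamma_j}$ for the multi-index $\gamma$. This gives
$$f(x)=\sum_\gamma c_\gamma\frac{x^\gamma e^{-\|x\|^2/2}}{\sqrt{\gamma!}},\qquad|c_\gamma|\le C^{|\gamma|+1}.$$
The functions multiplying $c_\gamma$ are the standard orthonormal basis of $\mathcal H_{(1,1)}$. Let $h_t$ be the truncation to $|\gamma|\le m=\lceil3\log t/\log\log t\rceil$. Then $\|h_t\|_{(1,1)}\le C^m$. Since $\gamma!\ge|\gamma|!/d^{|\gamma|}$, we also have $|f-h_t|\le(C/\sqrt m)^m\le1/t$ on $\mathcal D$ for large $t$.

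*The regret.* By (1), $\|h_t\|_{\xi_t}\le\theta_t^{-d/2}C^m$. Apply Lemma 1 with $\delta=t^{-3}$ to each $\xi\in\Xi_t$. Together with (11) and the condition on $\beta_t$, it gives $|\mu_t-f|\le\beta_t^{1/2}\sigma_t+1/t$ eventually. An acquisition round then has regret at most
$$\min\{2\|f\|_\infty,\ 2\beta_t^{1/2}\sigma_t(x_{t+1})+2/t\}.$$
By the Cauchy–Schwarz inequality and Lemma 3 with $\rho(t)=C(\log t)^{d+1}$, these terms sum to at most $T^{1/2+o(1)}$. ∎

## Appendix D. Proof of Theorem 3

*Construction.* Let $\eta>0$ be small, and let $\ell\le1/2$ be the reciprocal of a large integer. Both are fixed below. For $j\ge j_0$, put
$$m_j=\lceil\eta j\rceil,\qquad\mathcal Z_j=\big((\ell/m_j)\mathbb Z\cap[0,1-\ell]\big)^d,\qquad N_j=\lceil2^{2j/5}\rceil.$$
In the block of rounds $(2^j,2^{j+1}]$, query each node of $\mathcal Z_j$ exactly $N_j$ times, at predetermined rounds that are not random rounds. For large $j_0$ this is possible and $s(t)\le\sqrt t$.

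For $t\in(2^{j+1},2^{j+2}]$, write $m,\mathcal Z,N$ for $m_j,\mathcal Z_j,N_j$, and let $\mathcal S$ be the set of side rounds in block $j$. Then $m\asymp\log t$ and $N\ge(t/4)^{2/5}$. Choose $\eta=\eta(d)$ so that
$$C_0^m\le Ct^{1/100},\qquad\exp(d\pi^2m/2)\le Ct^{1/5}.$$

The objective is $f=f_0+\psi$, where $f_0(x)=\exp(-\|x\|^2/2)$ has unit norm in $\mathcal H_{(1,1)}$. The bump $\psi$ is smooth and nonnegative, has maximum 2, and is supported in a small cube $Q\subset(1-\ell,1)^d$ chosen in Step 3. Let $U_t$ count the queries in $Q$ up to time $t$. All constants and thresholds in Steps 1 and 2 are independent of $Q$ and $\psi$.

*Step 1: long lengthscales ignore the bump.* Put $c_*=1$ in case (a). In case (b), choose $c_*>0$ so that $c_0/\sqrt{\log t}\ge c_*/\sqrt m$. Suppose that $\theta_t\ge c_*/\sqrt m$ and $U_t\le n(t)$.

Every $x\in\mathcal D$ has a subgrid of $\mathcal Z$ as in Lemma 6. Predict $F(x)$ by $\sum_zw_z\bar y_z$, where $\bar y_z$ averages the $N$ observations at $z$ from $\mathcal S$. The posterior standard deviation is at most the prior root mean square error of any linear predictor. Therefore
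$$\sigma_t(x)\le t^{d+1}(C_0\ell/c_*)^m+C_0^m\sqrt{\lambda/N}\le Ct^{-0.19},$$
where we now fix $\ell$ small enough for the last inequality to hold.

Apply Lemma 1 with $h=f_0$ and $\delta=t^{-3}$ to each $\xi\in\Xi_t$. Both $\|f_0\|_{\xi_t}$ and $G_t(\xi_t)$ are polylogarithmic, by (1) and Proposition 1. Also $\sum_i\psi(x_i)^2\le4U_t=O(t^{1/3})$. Hence
$$\max_{\mathcal D}|\mu_t-f_0|=O(t^{1/6-0.19})=o(1).$$
By Lemma 5(i), an acquisition round has $f_0(x_{t+1})\ge1-o(1)$. Since $f_0\le e^{-1/8}$ on $Q$, we get $x_{t+1}\notin Q$ for large $t$. The events used here fail with probability $O(t^{-2})$.

*Step 2: in case (a), the likelihood keeps the lengthscale long.* Let $\xi\in\Xi_t$ have $\theta<1/\sqrt m$. We bound $\bar\Lambda_t(\xi)$ from below.

The grid $\mathcal Z$ contains $\mathcal Z'=(m^{-1}\mathbb Z\cap[0,1/2])^d$, which has at least $(m/2)^d$ points. The kernel matrix of $\mathcal Z'$ is $a$ times the $d$-fold tensor power of the Toeplitz matrix with entries $\exp(-k^2/2u^2)$, where $u=\theta m<\sqrt m$. The eigenvalues of this Toeplitz matrix are at least the minimum of its symbol. By Poisson summation, the symbol is
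$$\sum_{k\in\mathbb Z}e^{-k^2/2u^2}e^{ik\omega}=\sqrt{2\pi}\,u\sum_{l\in\mathbb Z}e^{-u^2(\omega+2\pi l)^2/2},\qquad|\omega|\le\pi.$$
For $u\ge1/2$, the term $l=0$ is at least $\exp(-\pi^2m/2)$. For $u<1/2$, the left side is at least $1-2\sum_{k\ge1}e^{-2k^2}>1/2$. So the kernel matrix of $\mathcal Z'$ has all eigenvalues at least $ct^{-1/5}$. The observations in $\mathcal S$ alone thus have log-determinant
$$G_{\mathcal S}(\xi)\ge(m/2)^d\log(1+cNt^{-1/5})\ge c_1(\log t)^{d+1}.$$

The quantity $\bar\Lambda_t$ does not depend on the order of the data, so we list $\mathcal S$ first. Every function $h$ takes one value on all repetitions of a node. By (3), the rounds in $\mathcal S$ therefore contribute at least $G_{\mathcal S}(\xi)-(\sigma^2/\lambda)\chi$, where $\chi$ is chi-squared with $|\mathcal Z|\le(m/\ell)^d$ degrees of freedom. With probability at least $1-t^{-2}$, we have $\chi=O((\log t)^d)$.

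For the remaining rounds, reveal the noise of $\mathcal S$ at time zero. The other noise variables are independent of it, and the other queries remain predictable. So the supermartingale in Lemma 2(i) applies to these rounds, and they contribute at least $-12\log t$ with probability at least $1-t^{-3}$. A union bound shows that, except with probability $O(t^{-2})$,
$$\bar\Lambda_t(\xi)\ge(c_1-o(1))(\log t)^{d+1}\qquad\text{for all }\xi\in\Xi_t\text{ with }\theta<1/\sqrt m.$$

Now compare $\xi_t$ with $(1,1)$ in (5). Lemma 2(ii) with $h=f_0$ and Proposition 1 give, except with probability $O(t^{-2})$,
$$\bar\Lambda_t(\xi_t)\le8U_t/\lambda+o((\log t)^{d+1}).$$
Hence $\theta_t\ge1/\sqrt m$ for large $t$, provided that
$$U_t\le c_1\lambda(\log t)^{d+1}/16. \tag{12}$$
Since $n(t)=O((\log t)^{d+1})$, a Chernoff bound gives a constant $V_0>0$ with the following property. If $\mathrm{vol}(Q)\le V_0$, the number of random queries in $Q$ is at most the right side of (12), except with probability $O(t^{-2})$. In case (b), put $V_0=1$.

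*Step 3: placing the bump.* Choose $t_0$ so that Steps 1 and 2 apply for all $t\ge t_0$ and their failure probabilities sum to at most $\delta/2$. This choice does not depend on $Q$.

Take $\lceil2t_0/\delta\rceil$ disjoint cubes in $(1-\ell,1)^d$, each of volume at most $V_0$. When the algorithm runs on $f_0$, at least one of them is hit by the first $t_0$ queries with probability at most $\delta/2$. Let $Q$ be such a cube. The runs on $f_0$ and on $f$ coincide until $Q$ is first queried, so the same bound holds for $f$.

Thus, with probability at least $1-\delta$, we have $U_{t_0}=0$ and all the events of Steps 1 and 2 hold. We show by induction that only random queries ever fall in $Q$. Suppose this is true up to time $t\ge t_0$. Then $U_t\le n(t)$. Moreover $\theta_t\ge c_*/\sqrt m$, by Step 2 in case (a) and by assumption in case (b). By Step 1, an acquisition query at time $t+1$ avoids $Q$. Side queries avoid it by construction.

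Outside $Q$ we have $f\le1$, while $f^*\ge2$. Every round that is not a random round therefore has regret at least 1, and $R_T\ge T-n(T)$. ∎
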